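# A short proof of the Zhang–Cheng Gaussian approximation theorem under physical dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Zhang and Cheng (*Bernoulli* **24** (2018) 2640–2675) on Gaussian approximation for the maximum of a sum of high dimensional, possibly nonstationary, physically dependent vectors. The proof uses no self-normalization, no big and small blocks, no truncated Gaussian sequence and no Gaussian comparison inequality. It works under their tail conditions, bounded third moments and a lower bound on the variances of the normalized sum. Their weighted summability condition on the dependence measures is not needed, and the last of the four terms in their bound disappears.

*Keywords:* Gaussian approximation; high dimensionality; physical dependence measure; Slepian interpolation; Stein's method

## 1. Introduction

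Suppose that a centered time series in $\mathbb R^p$ is generated from i.i.d. innovations $\{\epsilon_i\}_{i\in\mathbb Z}$ by measurable maps $\mathcal G_i$, which may vary with $i$:
$$x_i=(x_{i1},\dots,x_{ip})'=\mathcal G_i(\dots,\epsilon_{i-1},\epsilon_i).\tag{1}$$
Put $X=n^{-1/2}\sum_{i=1}^n x_i$, let $Y\sim N(0,\operatorname{cov}X)$, and write $T_z=\max_{j\le p}z_j$ for a vector $z$. The quantity to be bounded is
$$\rho_n=\sup_{t\in\mathbb R}\,|P(T_X\le t)-P(T_Y\le t)|.$$

For independent data, Chernozhukov, Chetverikov and Kato [5] showed that $\rho_n$ can be small even when $\log p$ grows like a power of $n$. Zhang and Cheng [15, Theorem 2.1] extended this to model (1), using the physical dependence measure of Wu [13]. Several related results give faster rates, but in settings that do not cover that theorem. Zhang and Wu [14] assume stationarity. So do Jirak, Peer and Wu [9], who reach the rate $n^{-1/2}$, up to logarithms, with dependence measures of order $\log(np)$. Chang, Chen and Wu [3, Theorem 3] allow nonstationarity but need dependence measures of all orders. The bounds for locally dependent vectors in [2, 8] require nondegenerate covariance matrices. We know of no proof of the Zhang–Cheng theorem in its full generality other than the original one.

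We keep the outline of that proof: pass to an $M$-dependent sequence, truncate, and interpolate. Three choices remove most of the work.

1. *Large values are set to zero.* With high probability no value is affected, and the truncation error is then just a centering constant. This replaces the self-normalized inequality and the blocking in [15, Section A.2].
2. *Only the sum is given a Gaussian counterpart.* We split $X$ into a main part and two errors, and split $Y$ into three Gaussian parts with the same joint covariance. The Gaussian errors are small because their variances are. This replaces the covariance estimates and the Gaussian comparison in Steps 2, 3 and 5 of the original proof, as well as [15, Lemma A.2].
3. *One estimate handles every interpolation error.* Third derivatives of the test function are controlled by a single probability vector, which changes by a bounded factor when a few summands are deleted.

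These devices have precedents. The first is classical. The Gaussian coupling through a joint covariance matrix appears in [9, Section 2.3]. The smooth maximum is taken from [4], and the use of its stability from [5]. Deleting the neighborhood of a pair of summands goes back to [1], and is combined with Gaussian interpolation in [12, Theorem 3.4]. Our contribution is to arrange them so that one third-moment quantity controls the interpolation error, the truncation bias and the truncation variance. The order of the leading term in the bound is the same as in [15].

Section 2.1 treats bounded vectors with a dependency graph. Section 2.2 states the main theorem and deduces that of [15], and Section 2.3 gives an example. The proofs are in the Appendix.

We write $|z|_\infty=\max_j|z_j|$ and $\|\cdot\|_q$ for the $L^q$ norm. The $k$th derivative of $m$ at $z$ in the directions $a_1,\dots,a_k$ is $\nabla^km(z)[a_1,\dots,a_k]$. An unsubscripted $C$ is an absolute constant that may change from line to line.

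## 2. Gaussian approximation theory

### 2.1. Dependency graph

A graph on $\{1,\dots,n\}$ is a dependency graph for $\xi_1,\dots,\xi_n$ if $\{\xi_i\}_{i\in A}$ and $\{\xi_i\}_{i\in B}$ are independent whenever $A$ and $B$ are disjoint and no edge joins them. Let $N_i$ consist of $i$ and its neighbors.

**Proposition 2.1.** *Let $\xi_1,\dots,\xi_n$ be centered random vectors in $\mathbb R^p$ with a dependency graph such that $|N_i|\le D$ for all $i$. Let $\delta>0$ and $l\ge1\vee\log p$, and suppose that*
$$|\xi_{ij}|\le\frac{\delta}{Dl},\qquad \mathbb E|\xi_{ij}|^3\le\mu\qquad\text{for all }i,j.$$
*Put $W=\sum_i\xi_i$ and let $G\sim N(0,\operatorname{cov}W)$. Then for every $t\in\mathbb R$,*
$$P(T_W\le t)\le P(T_G\le t+2\delta)+CnD^2l^2\delta^{-3}\mu,$$
*and the same holds with $W$ and $G$ interchanged.*

### 2.2. Time series under physical dependence

Let $x_i^{[k]}$ be the vector obtained from (1) when $\epsilon_{i-k}$ is replaced by an independent copy. The dependence measures and their tail sums are
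$$\theta_{k,j,q}=\sup_i\|x_{ij}-x_{ij}^{[k]}\|_q,\qquad \Theta_{M,j,q}=\sum_{k\ge M}\theta_{k,j,q}.$$
Fix an integer $M\ge1$ and $\gamma\in(0,1)$, both of which may depend on $n$. Set
$$l_n=\log(pn/\gamma)\vee1,\qquad u_n=n^{3/8}M^{-1/2}l_n^{-5/8}.$$
Let $h:[0,\infty)\to[0,\infty)$ be convex and strictly increasing, with $h(0)=0$.

**Assumption 2.1.** There are $c_1,c_2>0$ such that $\mathbb E|x_{ij}|^3\le c_1$ and $\operatorname{var}X_j\ge c_2$ for all $i\le n$ and $j\le p$.

**Assumption 2.2.** There are $B_n>0$ and constants $C_1,C_2>0$ such that either
$$\max_{i\le n}\mathbb E\,h(|x_i|_\infty/B_n)\le C_1\quad\text{and}\quad B_nh^{-1}(n/\gamma)\le C_2u_n,\tag{2}$$
or
$$\max_{i\le n,\,j\le p}\mathbb E\exp(|x_{ij}|/B_n)\le C_1\quad\text{and}\quad B_nl_n\le C_2u_n.\tag{3}$$

The symbol $\lesssim$ hides a factor depending only on $q$ and on the constants $c_1,c_2,C_1,C_2$. The proof in [15] has the same kind of dependence.

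**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, for every $q\ge2$,*
$$\rho_n\lesssim n^{-1/8}M^{1/2}l_n^{7/8}+\gamma+\big(l_n^{1/2}\big)^{q/(1+q)}\Big(\sum_{j=1}^p\Theta_{M,j,q}^q\Big)^{1/(1+q)}.\tag{4}$$

Assumptions 2.1–2.3 of [15] consist of our two assumptions together with upper bounds, by constants, on the four quantities
$$\max_{i,j}\mathbb Ex_{ij}^4,\qquad \max_j\operatorname{var}X_j,\qquad l_n^{1/2}/u_n,\qquad \sum_{k\ge1}k\max_j\theta_{k,j,3}.\tag{5}$$
The following corollary is therefore their Theorem 2.1, without the conditions on (5).

**Corollary 2.1.** *Let $\Xi_M=\max_j\sum_{k\ge M}k\,\theta_{k,j,2}$. Under Assumptions 2.1 and 2.2, for every $q\ge2$,*
$$\begin{aligned}\rho_n\lesssim{}& n^{-1/8}M^{1/2}l_n^{7/8}+\gamma+\big(n^{1/8}M^{-1/2}l_n^{-3/8}\big)^{q/(1+q)}\Big(\sum_{j=1}^p\Theta_{M,j,q}^q\Big)^{1/(1+q)}\\&+\Xi_M^{1/3}\big(1\vee\log(p/\Xi_M)\big)^{2/3},\end{aligned}$$
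*and the last term may be omitted.*

Indeed, the claim is trivial if the first term exceeds $1$. Otherwise $l_n^{1/2}\le n^{1/8}M^{-1/2}l_n^{-3/8}$, and the claim follows from (4).

### 2.3. Example

**Example 2.1 (Slowly decaying linear filter).** Let $x_i=\sum_{k\ge0}a_{ik}\epsilon_{i-k}$, where the $\epsilon_i\in[-1,1]^p$ are centered and the scalar coefficients satisfy $|a_{ik}|\le(1+k)^{-1-\alpha}$ for some $\alpha>0$. Suppose that $\min_j\operatorname{var}X_j\ge c_2$, that $n\ge2$, and that $p\le n^\nu$.

The $x_{ij}$ are bounded, and $\Theta_{M,j,q}\le2M^{-\alpha}/\alpha$. Take $\gamma=1/n$, $M=\lceil n^{1/8}\rceil$ and $q=2\vee(16\nu/\alpha)$. Then (3) holds with $B_n=1$, and (4) gives
$$\rho_n\lesssim(n^{-1/16}+n^{-\alpha/24})\log n,$$
with a constant depending on $\alpha,\nu,c_2$. If $a_{ik}=(1+k)^{-1-\alpha}$ and $\alpha\le1$, the last quantity in (5) is infinite, so the theorem of [15] does not apply.

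## Appendix

Besides textbook facts such as Gaussian integration by parts, we use two standard inequalities. Versions of both also underlie the proof in [15].

*Nazarov's inequality* ([6, Lemma A.1], [7, Theorem 1]). If $Y$ is a centered Gaussian vector in $\mathbb R^p$ with $\min_j\operatorname{var}Y_j\ge c_2>0$, then for $t\in\mathbb R$ and $a>0$,
$$P(t<T_Y\le t+a)\le a\,c_2^{-1/2}\big(\sqrt{2\log p}+2\big).\tag{6}$$

*Burkholder's inequality*, in the form given in [11]. For martingale differences $d_1,\dots,d_n$ and $q\ge2$,
$$\Big\|\sum_id_i\Big\|_q^2\le(q-1)\sum_i\|d_i\|_q^2.\tag{7}$$

### A.1. Proofs for Section 2.1

Put $\beta=l/\delta$ and $\pi_j(z)=e^{\beta z_j}/\sum_ke^{\beta z_k}$. These weights sum to one, and it is immediate from their definition that
$$\pi_j(z+v)\le e^{2\beta|v|_\infty}\pi_j(z).\tag{8}$$

**Lemma A.1.** *Let $\delta>0$, $l\ge1\vee\log p$ and $t\in\mathbb R$. There is a smooth function $m$ on $\mathbb R^p$, with bounded derivatives up to order three, such that for all $z,a,b,c\in\mathbb R^p$,*
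$$\mathbf 1\{T_z\le t\}\le m(z)\le\mathbf 1\{T_z\le t+2\delta\},\tag{9}$$
$$|\nabla^3m(z)[a,b,c]|\le Cl^2\delta^{-3}\sum_j\pi_j(z)\big(|a_j|^3+|b_j|^3+|c_j|^3\big).\tag{10}$$

**Proof.** The function $F(z)=\beta^{-1}\log\sum_je^{\beta z_j}$ satisfies $T_z\le F(z)\le T_z+\delta$. Fix a smooth $g:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Then $m=g((F-t-\delta)/\delta)$ satisfies (9).

Write $\langle a\rangle=\sum_j\pi_j(z)a_j$, and multiply vectors coordinatewise. Directional derivatives obey the two rules
$$\partial_aF=\langle a\rangle,\qquad \partial_a\langle b\rangle=\beta\big(\langle ab\rangle-\langle a\rangle\langle b\rangle\big).$$
In particular, the derivatives of $m$ are bounded. Moreover, $\nabla^3m(z)[a,b,c]$ is a linear combination of
$$\langle abc\rangle,\quad\langle ab\rangle\langle c\rangle,\quad\langle ac\rangle\langle b\rangle,\quad\langle bc\rangle\langle a\rangle,\quad\langle a\rangle\langle b\rangle\langle c\rangle,$$
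with coefficients bounded by $C(\delta^{-3}+\beta\delta^{-2}+\beta^2\delta^{-1})\le Cl^2\delta^{-3}$. By Hölder's inequality, each of these five products is at most $(\langle|a|^3\rangle\langle|b|^3\rangle\langle|c|^3\rangle)^{1/3}$ in absolute value. The arithmetic–geometric mean inequality gives (10). $\square$

**Proof of Proposition 2.1.** Let $\{\xi_i^*\}$ be a copy of $\{\xi_i\}$, and take $\{\xi_i\}$, $\{\xi_i^*\}$ and $G$ independent. With $m$ from Lemma A.1 and $0\le s\le1$, set
$$Z=sW+\sqrt{1-s^2}\,G,\qquad\Psi(s)=\mathbb E\,m(Z).$$
The function $\Psi$ is continuous on $[0,1]$ and differentiable on $(0,1)$. By (9), it suffices to show that $|\Psi'(s)|\le CnD^2l^2\delta^{-3}\mu$. Fix $s\in(0,1)$, and for a set $A$ of indices put $Z_A=Z-s\sum_{r\in A}\xi_r$.

*Step 1: Deleting a few summands.* Let $|A|\le2D$. Let $\mathcal U_A$ be the convex set of random vectors $Z-\sum_{r\in A}\lambda_r\xi_r$ with nonrandom $\lambda_r\in[0,1]$.

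Take $U\in\mathcal U_A$, any index $i$, and $\zeta\in\{\xi_i,\xi_i^*\}$. Every summand has $|\xi_r|_\infty\le1/(\beta D)$, so $|U-Z_{N_i}|_\infty\le3/\beta$. Since $Z_{N_i}$ is independent of $\zeta$, (8) gives
$$\mathbb E\sum_j\pi_j(U)|\zeta_j|^3\le e^6\sum_j\mathbb E\pi_j(Z_{N_i})\,\mathbb E|\zeta_j|^3\le e^6\mu.$$
By (10), $\mathbb E|\nabla^3m(U)[a,b,c]|\le Cl^2\delta^{-3}\mu$ whenever each of $a,b,c$ is one of the vectors $\xi_i$ or $\xi_i^*$.

The segment from $Z_A$ to $U$ lies in $\mathcal U_A$, and $U-Z_A=\sum_{r\in A}(s-\lambda_r)\xi_r$ with $|s-\lambda_r|\le1$. Integrating along this segment, we get for the same $a,b$
$$\mathbb E\big|\nabla^2m(U)[a,b]-\nabla^2m(Z_A)[a,b]\big|\le CDl^2\delta^{-3}\mu.\tag{11}$$

*Step 2: Interpolation.* We have $\operatorname{cov}G=\sum_i\sum_{k\in N_i}\mathbb E[\xi_i^*(\xi_k^*)']$. Differentiating and integrating by parts in $G$ therefore gives
$$\Psi'(s)=\sum_i\mathbb E\nabla m(Z)[\xi_i]-s\sum_i\sum_{k\in N_i}\mathbb E\nabla^2m(Z)[\xi_i^*,\xi_k^*].$$
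By independence, $\mathbb E\nabla m(Z_{N_i})[\xi_i]=0$. Subtract this from the $i$th term of the first sum, and put $U_{i,\tau}=Z-\tau s\sum_{r\in N_i}\xi_r$. Then
$$\Psi'(s)=s\sum_i\sum_{k\in N_i}\int_0^1\mathbb E\Big\{\nabla^2m(U_{i,\tau})[\xi_i,\xi_k]-\nabla^2m(Z)[\xi_i^*,\xi_k^*]\Big\}\,d\tau.$$

For each of the at most $nD$ pairs $(i,k)$, take $A=N_i\cup N_k$. Both $U_{i,\tau}$ and $Z$ belong to $\mathcal U_A$. By (11), replacing both by $Z_A$ changes the expectation by at most $CDl^2\delta^{-3}\mu$. After the replacement the expectation is zero, because $(\xi_i,\xi_k)$ and $(\xi_i^*,\xi_k^*)$ have the same law and each pair is independent of $Z_A$. Summing over the pairs completes the proof. $\square$

### A.2. Proofs for Section 2.2

Write $x_i^{(k)}=\mathbb E[x_i\mid\epsilon_{i-k},\dots,\epsilon_i]$. The next estimate is known [10, Lemma A.1]. We include its proof to cover the nonstationary case.

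**Lemma A.2.** *For $q\ge2$ and every $j$,*
$$\Big\|\sum_{i=1}^n\big(x_{ij}-x_{ij}^{(M)}\big)\Big\|_q\le\sqrt{(q-1)n}\;\Theta_{M,j,q}.$$

**Proof.** For $k\ge1$ let
$$d_{ik}=x_{ij}^{(k)}-x_{ij}^{(k-1)}=\mathbb E\big[x_{ij}-x_{ij}^{[k]}\,\big|\,\epsilon_{i-k},\dots,\epsilon_i\big],$$
so that $\|d_{ik}\|_q\le\theta_{k,j,q}$. The variable $d_{ik}$ is a function of $\{\epsilon_r\}_{r\ge i-k}$ and has conditional mean zero given $\{\epsilon_r\}_{r>i-k}$. Hence $d_{nk},\dots,d_{1k}$ are martingale differences in this order, and (7) gives $\|\sum_id_{ik}\|_q\le\sqrt{(q-1)n}\,\theta_{k,j,q}$. By martingale convergence, $x_{ij}-x_{ij}^{(M)}=\sum_{k>M}d_{ik}$ almost surely. Summing over $k>M$ proves the lemma. $\square$

**Proof of Theorem 2.1.** Write $l=l_n$, $D=2M+1$ and $\Theta=(\sum_j\Theta_{M,j,q}^q)^{1/q}$, which we may assume finite. Let $\delta_0=n^{-1/8}M^{1/2}l^{3/8}$. For $\delta\ge6C_2\delta_0$, define
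$$u=\frac{\delta\sqrt n}{2Dl},\qquad\kappa=\frac{4c_1D^2l^2}{\delta^3\sqrt n}.$$
Since $D\le3M$, we have $u\ge C_2u_n$ and $\kappa\lesssim M^2l^2/(\delta_0^3\sqrt n)=\delta_0\sqrt l$. We shall prove that
$$\rho_n\lesssim\delta\sqrt l+\kappa+\gamma+(\Theta/\delta)^q.\tag{12}$$
The choice $\delta=6C_2\delta_0+(\Theta^q/\sqrt l)^{1/(1+q)}$ then gives $\rho_n\lesssim\delta_0\sqrt l+\gamma+(\sqrt l\,\Theta)^{q/(1+q)}$, which is (4). In proving (12) we may assume that $\kappa\le1$.

*Step 1: Splitting $X$.* Put $z_i=x_i^{(M)}$. Joining $i$ and $k$ when $0<|i-k|\le M$ gives a dependency graph for $\{z_i\}$ with $|N_i|\le D$. By the conditional Jensen inequality, $\mathbb E|z_{ij}|^3\le c_1$, and $z_i$ inherits the moment bound in (2) or (3). As $u\ge C_2u_n$, Markov's inequality yields
$$P\Big(\max_{i,j}|z_{ij}|>u\Big)\le\begin{cases}nC_1/h(u/B_n)\le C_1\gamma&\text{under (2)},\\[2pt] npC_1e^{-u/B_n}\le C_1\gamma&\text{under (3)}.\end{cases}\tag{13}$$

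Let $v_{ij}=z_{ij}\mathbf 1\{|z_{ij}|\le u\}$ and $w_{ij}=z_{ij}\mathbf 1\{|z_{ij}|>u\}$. Since $\mathbb Ez_i=0$, we have $X=W+R+S$, where
$$W=\frac1{\sqrt n}\sum_i(v_i-\mathbb Ev_i),\qquad R=\frac1{\sqrt n}\sum_i(w_i-\mathbb Ew_i),\qquad S=\frac1{\sqrt n}\sum_i(x_i-z_i).$$
Outside the event in (13) all the $w_i$ vanish, and there
$$|R|_\infty\le\sqrt n\max_{i,j}\mathbb E|w_{ij}|\le\frac{c_1\sqrt n}{u^2}=\kappa\delta\le\delta.$$
By Lemma A.2 and Markov's inequality, $P(|S|_\infty>\delta)\lesssim(\Theta/\delta)^q$. Thus
$$P(|X-W|_\infty>2\delta)\lesssim\gamma+(\Theta/\delta)^q.\tag{14}$$

*Step 2: Splitting $Y$.* Let $(G,\tilde R,\tilde S)$ be a centered Gaussian vector in $\mathbb R^{3p}$ with the same covariance matrix as $(W,R,S)$. Then $G+\tilde R+\tilde S\sim N(0,\operatorname{cov}X)$, so we may take $Y$ to be this sum. Each $w_{ij}$ is correlated with at most $D$ of $w_{1j},\dots,w_{nj}$, whence
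$$\operatorname{var}\tilde R_j=\operatorname{var}R_j\le D\max_i\mathbb Ew_{ij}^2\le\frac{c_1D}{u}=\frac{\kappa\delta^2}{2l}.$$
The Gaussian tail bound, with $p\le e^l$, $l\ge1$ and $\kappa\le1$, gives
$$P(|\tilde R|_\infty>\delta)\le2pe^{-l/\kappa}\le2e^{1-1/\kappa}\le2\kappa.$$
Since $\tilde S_j$ is Gaussian, Lemma A.2 also gives $\|\tilde S_j\|_q\lesssim\|\tilde S_j\|_2=\|S_j\|_2\lesssim\Theta_{M,j,q}$. By Markov's inequality again,
$$P(|Y-G|_\infty>2\delta)\lesssim\kappa+(\Theta/\delta)^q.\tag{15}$$

*Step 3: Comparing the main parts.* The summands of $W$ have coordinates bounded by $2u/\sqrt n=\delta/(Dl)$, with third absolute moments at most $\mu=8c_1n^{-3/2}$. Proposition 2.1 therefore applies to $W$ and $G$, with $nD^2l^2\delta^{-3}\mu=2\kappa$. Let $\eta$ be the sum of the probabilities in (14) and (15). For every $t$,
$$\begin{aligned}P(T_X\le t)&\le P(T_W\le t+2\delta)+\eta\\&\le P(T_G\le t+4\delta)+\eta+C\kappa\\&\le P(T_Y\le t+6\delta)+2\eta+C\kappa.\end{aligned}$$
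The same chain in the order $Y,G,W,X$ gives $P(T_Y\le t-6\delta)\le P(T_X\le t)+2\eta+C\kappa$. Finally, (6) shows that $|P(T_Y\le t\pm6\delta)-P(T_Y\le t)|\lesssim\delta\sqrt l$. This proves (12), and hence the theorem. $\square$
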